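\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\ta}{\theta}
\newcommand{\cT}{\mathcal{T}}

\title{A Short Proof and a Correction of the Convergence Theorem\\ for Subsampled MCMC Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential $t$-test can make Metropolis-Hastings (MH) decisions from part of the data, at the price of some bias. Chen, Mansinghka and Ghahramani state that its acceptance probability converges uniformly to the exact one as the tolerance tends to zero, if the parameter space is finite, or compact with a continuous likelihood. This paper replaces their argument with one deterministic chain of inequalities, using no concentration inequality and no union bound. For finite spaces it proves the theorem in full, with zero error at all small tolerances. For compact spaces the theorem is false as stated: in a Gaussian example the worst-case error exceeds $0.98$ at every tolerance. The short argument yields a sufficient condition that is also necessary, so it covers every instance in which the original conclusion is true. It covers all compact instances if the test ignores samples whose standard deviation is below a fixed positive floor. Finally, if the exact chain is uniformly ergodic, then so is the unmodified approximate chain, and its bias vanishes, with no compactness or continuity assumption.
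\end{abstract}

\section{Introduction}

Exact MH transitions are expensive when a variable is coupled to many observations, because each decision reads every likelihood factor. Approximate transitions read a random subset and stop when the outcome looks clear. For example, \citet{singh} use confidence intervals on subsampled factors, and \citet{korattikara} use a sequential $t$-test, which they analyze under a normal approximation. \citet{bardenet14} obtain rigorous guarantees for a different stopping rule built from concentration inequalities.

The $t$-test is convenient, but its error is harder to control. It can perform badly when the normal approximation is poor \citep{bardenet17}, and for a fixed tolerance there are targets on which its bias is arbitrarily severe \citep{zhang}. \citet{chen} extend the test to probabilistic programs and address the complementary question, in which the model is fixed and the tolerance $\eps$ tends to zero. Their Theorem~1 asserts uniform convergence of the acceptance probability, with no normal approximation. Their argument, the only one we know, applies the inequality of \citet{serfling} at each stage of the test, sums over stages, and appeals to continuity and compactness to make the bound uniform.

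This paper offers three results. The main one is a proof of a few lines, valid for each order in which the data might be read. The second is a correction. The compact case cannot be proved as stated, since it is false; we give a counterexample and show that the short proof reaches exactly the true instances. The third recovers the intended consequence, ergodicity with vanishing bias, even where uniform convergence fails. The short proof depends on neither of the other two results.

\section{Background on the Sequential Test}

We recall only what the theorem needs. The probabilistic program enters solely by supplying $N$ positive likelihood factors $f_1,\dots,f_N$ on a parameter space $\Theta$, one for each local section of the scaffold. We take $N\ge3$, since otherwise no $t$-test is run on a proper subset.

\subsection{Exact and Approximate Decisions}

Fix a current value $\ta$ and a proposal $\ta^*$, and let $g$ be the logarithm of the prior and proposal part of the MH ratio. With $u$ uniform on $(0,1)$, put
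\[
l_i=\log\frac{f_i(\ta^*)}{f_i(\ta)},\qquad
\mu=\frac1N\sum_{i=1}^N l_i,\qquad
\mu_0=\frac{\log u-g}{N},\qquad
a(x)=\min\{1,e^{g+Nx}\}.
\]
The dependence on $(\ta,\ta^*)$ is suppressed. For every real $x$,
\begin{equation}\label{eq:a}
\mu_0<x \iff u<a(x).
\end{equation}
Exact MH accepts when $\mu_0<\mu$, so its acceptance probability is $P_a=a(\mu)$. Pairs with $g=\pm\infty$ are ignored, as their decision does not depend on the data read.

For a set $S$ of indices, let $\mu_S$ and $s_S$ be the sample mean and sample standard deviation of $(l_i)_{i\in S}$, with $s_S=0$ for singletons. Let $m$ be the mini-batch size. For $0<\eps<1/2$, write
\[
c_n(\eps)=t_{n-1}^{-1}(1-\eps)\sqrt{\frac{N-n}{n(N-1)}},\qquad
c(\eps)=\min_{2\le n<N}c_n(\eps),
\]
where $t_{n-1}$ is the Student distribution function with $n-1$ degrees of freedom. Then $c(\eps)>0$, and $c(\eps)\to\infty$ as $\eps\to0$.

\medskip\noindent\textbf{Definition 1}. A set $S$ is \emph{testable} at $(\ta,\ta^*)$ if $|S|$ is a multiple of $m$, $|S|<N$, and $s_S>0$.

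\medskip\noindent\textbf{Definition 2}. The \emph{sequential test} reads the indices in a uniformly random order, independent of $u$. It stops at the first testable initial segment $S$ with
\begin{equation}\label{eq:stop}
|\mu_S-\mu_0|>c_{|S|}(\eps)\,s_S,
\end{equation}
and accepts if and only if $\mu_0<\mu_S$. If there is no such segment, it reads everything and makes the exact decision. Its acceptance probability is $P_{a,\eps}$.

\medskip This is Algorithm~2 of \citet{chen}, including their rule that no test is made when the sample standard deviation is zero. Eq.~\ref{eq:stop} says that the one-sided $p$-value is below $\eps$. A two-sided convention only replaces $\eps$ by $\eps/2$.

\subsection{The Uniform Convergence Claim}

Theorem~1 of \citet{chen} assumes one of two conditions:
\begin{enumerate}
\item[(C1)] $\Theta$ is compact and the factors $f_i$ are continuous;
\item[(C2)] $\Theta$ is finite.
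\end{enumerate}
It concludes that $|P_{a,\eps}-P_a|\le\delta(\eps)$ at all pairs, for some $\delta(\eps)\to0$. Equivalently,
\begin{equation}\tag{U}
\sup_{\ta,\ta^*\in\Theta}|P_{a,\eps}(\ta,\ta^*)-P_a(\ta,\ta^*)|\longrightarrow0\qquad\text{as }\eps\to0.
\end{equation}
Under either condition the $l_i$ are bounded, so $D=\sup_{\ta,\ta^*}\max_{i,j}|l_i-l_j|$ is finite.

\section{Convergence via a Deterministic Bound}

\subsection{Wrong Decisions Require Near-Ties}

A decision is wrong only if $\mu_0$ separates the sample mean from the true mean. The left side of Eq.~\ref{eq:stop} is then at most $D$. For small $\eps$, the sampled values must therefore be nearly tied. The next definition measures how much harm such samples can do.

\medskip\noindent\textbf{Definition 3}. The \emph{near-tie error} at scale $\eta\ge0$ is
\[
\omega(\eta)=\sup\bigl\{|a(\mu_S)-a(\mu)| : \ta,\ta^*\in\Theta,\ S\text{ testable},\ s_S\le\eta\bigr\},
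\]
with $\sup\emptyset=0$. It is nondecreasing in $\eta$, and $\omega(0+)$ denotes its limit as $\eta\downarrow0$.

\medskip The main result follows. Proofs of the statements in this section are in the appendices.

\begin{theorem}\label{thm:main}
Assume (C1) or (C2). For all $\ta,\ta^*\in\Theta$,
\[
|P_{a,\eps}(\ta,\ta^*)-P_a(\ta,\ta^*)|\le\delta(\eps):=\omega\bigl(D/c(\eps)\bigr).
\]
Thus (U) holds whenever $\omega(0+)=0$. In particular, it holds in each of these cases:
\begin{enumerate}
\item[(a)] $\Theta$ is finite.
\item[(b)] (C1) holds, and the requirement $s_S>0$ in Def.~1 is replaced by $s_S>\tau$ for a fixed $\tau>0$.
\item[(c)] (C1) holds, and whenever $m$ of the $l_i$ coincide, their common value is $\mu$.
\end{enumerate}
In cases (a) and (b), $\delta(\eps)=0$ for all sufficiently small $\eps$.
\end{theorem}

Case (a) is the finite half of the original theorem, with a stronger conclusion. Case (b) gives the compact half, with no further assumption on the model, after a one-line change to the algorithm. Case (c) concerns the unchanged algorithm. It applies, for instance, to a one-parameter natural exponential family on a compact parameter interval when no $m$ observations have the same sufficient statistic. There, $m$ of the $l_i$ coincide only if $\ta=\ta^*$.

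The condition in Thm.~\ref{thm:main} cannot be weakened, even though false acceptances and false rejections partly cancel in $P_{a,\eps}-P_a$.

\begin{theorem}\label{thm:converse}
Under (C1), (U) holds only if $\omega(0+)=0$.
\end{theorem}

\noindent\textbf{Remark}. The fact that a wrong decision forces $|\mu_S-\mu_0|\le|\mu_S-\mu|$ is already used by \citet{bardenet14} and \citet{chen}. They go on to bound the probability that $|\mu_S-\mu|$ is large. Here that quantity is simply bounded by $D$, and the stopping rule is read as an upper bound on $s_S$.

\subsection{Ergodicity for General Problems}

\citet{chen} deduce ergodicity from (U) under regularity assumptions taken from \citet{pillai}. Since (U) can fail, we give a route that uses only the finite case of Thm.~\ref{thm:main}. In place of those regularity assumptions, we assume directly that the exact chain is uniformly ergodic.

\begin{corollary}\label{cor:erg}
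Let $\Theta$ be any measurable space, and suppose that the exact MH chain is uniformly ergodic with stationary distribution $\pi$. For every $\eps\in(0,1/2)$, the chain that uses the sequential test is uniformly ergodic. Its stationary distribution $\pi_\eps$ tends to $\pi$ in total variation as $\eps\to0$.
\end{corollary}

The additional ingredient is the classical rotation argument of \citet{dvoretzky} and \citet{spitzer}. It shows that the test is right with probability at least $1/N$, whatever the tolerance. The rest is a standard perturbation estimate of the kind in \citet{mitrophanov} and \citet{korattikara}. Related stability results appear in \citet{roberts} and \citet{medina}.

\section{A Counterexample with Gaussian Data}\label{sec:counter}

We now show that (C1) does not imply (U). Fix any $2\le m<N$ and $B>0$. Take $\Theta=[-1,1]^2$ with a uniform prior and independent uniform proposals, so that $g=0$. Let
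\[
f_i(\ta)=\exp\bigl(-\|x_i-\ta\|^2/2\bigr),\qquad x_i=(1,i)\quad\text{for }i<N,
\]
and choose $x_N$ so that $\sum_{i=1}^N x_i=(-B,0)$. This model satisfies (C1) and does not depend on $\eps$.

For $0<t\le1$, consider $\ta^*=(1/2,t/2)$ and $\ta=-\ta^*$. The quadratic terms cancel, leaving $l_i=x_i\cdot(1,t)$. Thus $l_i=1+it$ for $i<N$, while $\sum_i l_i=-B$ and $P_a=e^{-B}$.

With probability $1-m/N$, the first mini-batch $S$ misses the index $N$. In that event
\[
\mu_0<0,\qquad \mu_S>1,\qquad 0<s_S\le Nt.
\]
Given $\eps$, take $t$ so small that $c_m(\eps)Nt\le1$. Then Eq.~\ref{eq:stop} holds on this event, and the test accepts for every $u$. Hence
\[
\sup_{\ta,\ta^*\in\Theta}\,(P_{a,\eps}-P_a)\ \ge\ 1-\frac mN-e^{-B}\qquad\text{for every }\eps\in(0,1/2).
\]
For $N=10^4$, $m=100$ and $B=10$, the right side exceeds $0.98$.

The example locates the gap in Appendix~A of \citet{chen}. That proof treats $s_l^*=\min\{s_S:s_S>0\}$ as a continuous function of $(\ta,\ta^*)$. Each $s_S$ is continuous, but the family over which the minimum is taken changes at ties. Here $s_l^*\le Nt$ for $t>0$, whereas $s_l^*$ is positive at $t=0$.

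\section{Discussion}

For a fixed data set, the small-tolerance behavior of the sequential test is governed by near-ties and requires no concentration of measure. Skipping exact ties suffices on a finite space. On a continuum it need not, and any positive floor on the standard deviation restores uniform convergence. With a uniformly ergodic exact chain, as in Sec.~\ref{sec:counter}, the stationary distribution converges even without the floor.

Like the original theorem, these results hold $N$ fixed. They do not show that small bias and sublinear cost can be achieved together, since at very small tolerances the test may read all the data.

\appendix

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}
Suppose that the test disagrees with exact MH. Then it stopped at a testable set $S$, and exactly one of $\mu_0<\mu_S$ and $\mu_0<\mu$ holds. So $\mu_0$ lies between $\mu_S$ and $\mu$, and Eq.~\ref{eq:stop} gives
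\[
c(\eps)\,s_S<|\mu_S-\mu_0|\le|\mu_S-\mu|\le D.
\]
By Eq.~\ref{eq:a}, $u$ lies between $a(\mu_S)$ and $a(\mu)=P_a$, so $|u-P_a|\le\omega(D/c(\eps))=\delta(\eps)$. Thus, in every reading order, the test accepts if $u<P_a-\delta(\eps)$ and rejects if $u>P_a+\delta(\eps)$. Since $u$ is uniform, $|P_{a,\eps}-P_a|\le\delta(\eps)$.

As $D/c(\eps)\to0$, it remains to examine $\omega$ near zero in the three cases.

(a) There are finitely many positive values of $s_S$, and $\omega(\eta)=0$ when $\eta$ is below all of them.

(b) The argument above is unchanged, and $\omega(\eta)=0$ for $\eta\le\tau$.

(c) Fix $\beta>0$. For each $S$ with $|S|\ge m$, the continuous function $s_S$ is positive on the compact set of pairs where $|\mu_S-\mu|\ge\beta$, so it is bounded away from zero there. There are finitely many $S$ and $a$ is $N$-Lipschitz, so $\omega(\eta)\le N\beta$ for small $\eta$.
\end{proof}

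\section{Proof of Theorem \ref{thm:converse}}

\begin{proof}
Suppose $\omega(0+)>0$. We construct pairs and tolerances tending to zero along which $P_{a,\eps}-P_a$ has a nonzero limit.

\emph{Choice of the sequence.} There are a set $S_0$ and a sequence of pairs, indexed by $k$, along which $S_0$ is testable, $s^{(k)}_{S_0}\to0$, and $|a(\mu_{S_0})-a(\mu)|$ stays bounded away from zero. The $l_i$ are bounded. So is $g$, since along a subsequence with $g\to\pm\infty$ these two values of $a$ would have the same limit. Pass to a subsequence on which $g$ and all $l_i$ converge and the family of testable sets is constant. From now on, $g,a,l_i,\mu,\mu_S,\mu_0$ denote the limits.

Call a testable set $S$ \emph{misleading} if $s_S^{(k)}\to0$ and $a(\mu_S)\ne a(\mu)$. The set $S_0$ is misleading. Put
\[
\eps_k=\min_{S\text{ misleading}}\bigl(s_S^{(k)}\bigr)^{|S|-1},
\]
so that $0<\eps_k\to0$. The Student tail $1-t_{n-1}(x)$ is asymptotic to a positive multiple of $x^{-(n-1)}$, so $c_n(\eps)\sim\kappa_n\eps^{-1/(n-1)}$ with $\kappa_n>0$. Pass to a further subsequence on which $(s_S^{(k)})^{|S|-1}/\eps_k$ converges in $[1,\infty]$ for each misleading $S$. One of these limits is $1$. For every misleading $S$ and every $\lambda>0$, we then have
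\begin{equation}\label{eq:limit}
c_{|S|}(\lambda\eps_k)\,s_S^{(k)}\longrightarrow r_S\,\lambda^{-1/(|S|-1)},
\end{equation}
where $r_S\in(0,\infty]$ and at least one $r_S$ is finite.

\emph{The limiting error.} Fix a reading order $\sigma$, and run the test at the $k$th pair with tolerance $\lambda\eps_k$. We compute the limit $h_\sigma(\lambda)$ of its acceptance probability given $\sigma$, minus $P_a$. For fixed $u$ and large $k$, an initial segment with $\lim_k s_S^{(k)}>0$ cannot stop the test. All the other initial segments have the same limiting mean $v_\sigma=l_{\sigma(1)}$.

If $\sigma$ has no misleading initial segment, then either none of these other segments is testable or $a(v_\sigma)=a(\mu)$. In both cases $h_\sigma=0$. Otherwise, let $\rho_\sigma(\lambda)$ be the least of the limits in Eq.~\ref{eq:limit} over the misleading initial segments. For almost every $u$ and all large $k$, the test errs exactly when $\mu_0$ lies between $v_\sigma$ and $\mu$ and $|v_\sigma-\mu_0|>\rho_\sigma(\lambda)$. By dominated convergence and Eq.~\ref{eq:a},
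\[
h_\sigma(\lambda)=
\begin{cases}
\max\{0,\ a(v_\sigma-\rho_\sigma(\lambda))-a(\mu)\}&\text{if }v_\sigma>\mu,\\
\min\{0,\ a(v_\sigma+\rho_\sigma(\lambda))-a(\mu)\}&\text{if }v_\sigma<\mu,
\end{cases}
\]
where $a(-\infty)=0$ and $a(\infty)=1$. Along the sequence, $P_{a,\lambda\eps_k}-P_a$ tends to $\sum_\sigma h_\sigma(\lambda)/N!$.

\emph{The errors do not always cancel.} Each $|h_\sigma|$ is continuous, nondecreasing, and zero for small $\lambda$. Some $h_\sigma$ is nonzero for large $\lambda$, because some $r_S$ is finite. Let $\lambda_0>0$ be the largest value at which all $h_\sigma$ vanish. On a short enough interval $I=(\lambda_0,\lambda_1)$, each $h_\sigma$ is either identically zero or nowhere zero, and the latter occurs at least once. After shortening $I$, each nonzero term has the form
\begin{equation}\label{eq:form}
\exp\bigl(g+Nv_\sigma+b_\sigma\lambda^{-p_\sigma}\bigr)-a(\mu),\qquad b_\sigma\ne0,\quad p_\sigma>0.
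\end{equation}
Indeed, $\rho_\sigma$ is a minimum of finitely many power functions, so it equals one of them just to the right of $\lambda_0$. Also, the cap at $1$ in $a(v_\sigma\mp\rho_\sigma)$ is inactive. For $v_\sigma<\mu$ this holds because $h_\sigma<0$. For $v_\sigma>\mu$ it holds because $a(\mu)<1$ and $h_\sigma$ is small near $\lambda_0$.

The sum of the expressions in Eq.~\ref{eq:form} is analytic on $(0,\infty)$. As $\lambda\to0$, it tends to $+\infty$ if some $b_\sigma>0$, and to a negative multiple of $a(\mu)>0$ otherwise. It therefore cannot vanish throughout $I$. So $\sum_\sigma h_\sigma(\lambda)\ne0$ for some $\lambda\in I$, and since $\lambda\eps_k\to0$, (U) fails.
\end{proof}

\section{Proof of Corollary \ref{cor:erg}}

\begin{proof}
The numbers $l_i-\mu$ sum to zero. If a reading order is rotated to start just after a minimum of their partial sums, then every initial segment has $\mu_S\ge\mu$. Hence at least a fraction $1/N$ of all orders have this property, and in these orders the test accepts whenever exact MH does. Starting after a maximum gives the same statement for rejection. Therefore $P_{a,\eps}\ge P_a/N$ and $1-P_{a,\eps}\ge(1-P_a)/N$, so the approximate and exact kernels satisfy $\cT_\eps\ge\cT/N$.

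Write $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$. By uniform ergodicity there is a $k$ with $\|\cT^k(\ta,\cdot)-\cT^k(\ta',\cdot)\|\le1/2$ for all $\ta,\ta'$. We have $\cT_\eps^k=N^{-k}\cT^k+(1-N^{-k})R$ for some Markov kernel $R$. Thus $\cT_\eps^k$ contracts the distance between probability measures by the factor $1-\gamma$, where $\gamma=N^{-k}/2$. It has a unique fixed point $\pi_\eps$. Since $\pi_\eps\cT_\eps$ is also a fixed point, $\pi_\eps$ is stationary for $\cT_\eps$, and the contraction gives uniform ergodicity.

Next,
\[
\|\pi-\pi_\eps\|\le\|\pi-\pi\cT_\eps^k\|+\|\pi\cT_\eps^k-\pi_\eps\cT_\eps^k\|
\le k\|\pi-\pi\cT_\eps\|+(1-\gamma)\|\pi-\pi_\eps\|.
\]
Using $\pi=\pi\cT$ and writing $q$ for the proposal kernel, we obtain
\[
\|\pi-\pi_\eps\|\le\frac k\gamma\iint|P_{a,\eps}(\ta,\ta^*)-P_a(\ta,\ta^*)|\,q(\ta,d\ta^*)\,\pi(d\ta).
\]
The integrand is at most $1$. At each pair it is zero for small $\eps$, by Thm.~\ref{thm:main}(a) applied to the set $\{\ta,\ta^*\}$. The integral tends to zero by dominated convergence.
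\end{proof}

\end{document}
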